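\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{Persistence of a Gaussian random polynomial from evolutionary
game theory: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Duong and Pham showed that the polynomial $\sum_{i=0}^n\binom ni a_ix^i$,
with independent standard normal $a_i$, is positive on $(0,\infty)$ with
probability $\exp(-(\pi b+o(1))\sqrt n)$, where $b$ is the persistence exponent
of the stationary Gaussian process with correlation $e^{-t^2/4}$. We give a
short, self-contained proof. An elementary variance identity and convexity place
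the correlation of the polynomial between those of two rescaled copies of the
stationary process, and Slepian's inequality does the rest. No continuity
theorem for persistence exponents is needed.
\end{abstract}

{\small
\noindent\textbf{Key words and phrases.} random polynomials, persistence
probability, Slepian's inequality, evolutionary game theory.

\noindent\textbf{AMS subject classification.} 60G15, 26C10, 91A22.}

\section{Introduction}

\subsection{Motivation}

Let $a_0,a_1,\dots$ be independent standard normal random variables. This paper
concerns the \emph{persistence probability} of
\begin{equation}\label{eq:fn}
f_n(x)=\sum_{i=0}^n\binom ni a_ix^i
\end{equation}
on the positive half-line, that is, the probability that $f_n(x)>0$ for all
$x>0$.

One source of the question is the theory of random polynomials
$\sum_i c_ia_ix^i$. For Kac polynomials ($c_i=1$), Dembo, Poonen, Shao and
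Zeitouni \cite{DPSZ} proved that the persistence probability decays like a power
of $n$. For elliptic polynomials ($c_i^2=\binom ni$) and Weyl polynomials
($c_i^2=1/i!$), Schehr and Majumdar \cite{SM} predicted exponential decay in
$\sqrt n$. Dembo and Mukherjee \cite{DM} proved a general continuity theorem for
persistence exponents, and used it to settle the elliptic case and the main
interval of the Weyl case. The Weyl case was completed by Can and Pham
\cite{CP}.

The other source is evolutionary game theory. The positive zeros of $f_n$
correspond to the internal equilibria of a symmetric random game with $n+1$
players and two strategies, so the persistence probability is half the
probability that the game has no such equilibrium (see the appendix).

Can, Duong and Pham \cite{CDP} found the decay rate for $f_n$, and theirs is the
only earlier proof we know of. It derives uniform asymptotics for the variance
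of $f_n$ from Stirling's formula, verifies the four hypotheses of a version of
the Dembo--Mukherjee theorem on $(n^{-1/6},n^{1/6})$, and treats
$(0,n^{-1/6})$ by separate estimates in three ranges. Our purpose is to show
that all of this can be replaced by one direct comparison.

\subsection{The main result of the paper}

Let $Z$ be the centered stationary Gaussian process with continuous paths and
$\E[Z(s)Z(t)]=e^{-(t-s)^2/4}$. Put
\begin{equation}\label{eq:b}
Q(T)=\pp\Big(\inf_{0\le t\le T}Z(t)>0\Big),\qquad
b=-\lim_{T\to\infty}\frac{\log Q(T)}{T}.
\end{equation}
We recall in Section \ref{sec:prel} why this limit exists and is finite.

\begin{theo}[Can, Duong and Pham \cite{CDP}]\label{mth}
For the polynomial \eqref{eq:fn} with independent standard normal $a_i$,
\[
\lim_{n\to\infty}
\frac{\log\pp\big(f_n(x)>0\ \ \forall x\in(0,\infty)\big)}{\pi\sqrt n}=-b .
\]
\end{theo}

Here is the idea. In the variable $\log x$, minus the logarithm of the
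correlation of $f_n$ is the midpoint convexity defect of $\log\Var f_n$. We
therefore estimate the second derivative of $\log\Var f_n$ rather than the
function itself. Convexity turns this into bounds on the correlation that are
exact on the diagonal, which is what Slepian's inequality requires. An
approximation of the correlation up to a factor $1+o(1)$, as in \cite{CDP},
lacks this property, and that is why a continuity theorem is needed there.
Slepian's inequality and Fekete's subadditivity lemma are the only results that
we use without proof.

Several ingredients are borrowed. Splitting the line and comparing with a
stationary process by Slepian's inequality is a standard device, used for random
polynomials in \cite{DPSZ}. The substitution $x=\tan^2(\theta/2)$ is that of
\cite{CDP}. Its elliptic analogue and the inequality $\cos s\le e^{-s^2/2}$
appear in \cite[Remark 1.9]{DM}. The background of our variance estimate is
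given in Remark \ref{rem:credit}.

\subsection{Organization of the paper}

Section \ref{sec:prel} proves the variance estimate and the comparison with $Z$.
Theorem \ref{mth} is deduced in Section \ref{sec:proof}, and Section
\ref{sec:final} has closing comments. The appendix recalls the link with games.

\section{Preliminaries}\label{sec:prel}

For $x,y>0$ we have $\E[f_n(x)f_n(y)]=M_n(\sqrt{xy})$, where
\[
M_n(x)=\sum_{i=0}^n\binom ni^2x^{2i}.
\]
Given $n\ge1$ and $x>0$, set $p=x/(1+x)$ and $q=1-p$. Let $X$ be a random
variable with
\[
\pp(X=i)=\frac{\binom ni^2x^{2i}}{M_n(x)}\quad(0\le i\le n),
\qquad\text{and define}\qquad
v_n(x)=\frac{2\Var X}{npq}.
\]

\begin{lem}\label{lem:var}
We have $0\le v_n(x)\le4$ for all $n\ge1$ and $x>0$. As $n\to\infty$,
$v_n\to1$ uniformly on compact subsets of $(0,\infty)$.
\end{lem}

\begin{proof}
Replacing $x$ by $1/x$ exchanges $p$ with $q$ and $X$ with $n-X$, so we may
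assume $p\le q$. Put
\[
D(i)=qi+p(n-i)=2npq+(q-p)(i-np),\qquad g(i)=\frac{i-np}{D(i)} .
\]
Then $D$ is nondecreasing and $D(0)=np>0$. Since $i-np=qi-p(n-i)$, we have
$|g(i)|\le1$ and $2p(n-i)=(1-g(i))D(i)$ for $0\le i\le n$.

The weights satisfy $q^2(i+1)^2\,\pp(X=i+1)=p^2(n-i)^2\,\pp(X=i)$. Hence
$\E[q^2X^2\varphi(X)]=\E[p^2(n-X)^2\varphi(X+1)]$ for every function $\varphi$.
Subtracting $\E[p^2(n-X)^2\varphi(X)]$ and factoring the difference of squares
gives
\begin{equation}\label{eq:stein}
\E\big[(X-np)D(X)\varphi(X)\big]
=\E\big[p^2(n-X)^2\big(\varphi(X+1)-\varphi(X)\big)\big].
\end{equation}
Take $\varphi=g$, for which $g(i+1)-g(i)=2npq/(D(i)D(i+1))$. We obtain
\begin{equation}\label{eq:second}
\E(X-np)^2=2npq\,\rho,\qquad\text{where}\quad
\rho=\E\left[\frac{(1-g(X))^2}{4}\cdot\frac{D(X)}{D(X+1)}\right]\in[0,1].
\end{equation}
Taking $\varphi=1$ gives $2npq\,\E(X-np)+(q-p)\E(X-np)^2=0$, that is,
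$\E(X-np)=-(q-p)\rho$. Consequently
\[
0\le v_n(x)=4\rho-\frac{2(q-p)^2\rho^2}{npq}\le4 .
\]
Finally, $D\ge np$ and \eqref{eq:second} give $\E[g(X)^2]\le2/(np)$. Also
$|(1-g(X))^2-1|\le3|g(X)|$ and $1-1/(np)\le D(X)/D(X+1)\le1$. Therefore
\[
|v_n(x)-1|\le3\sqrt{\frac2{np}}+\frac1{np}+\frac2{npq},
\]
which tends to $0$ uniformly when $p$ is bounded away from $0$.
\end{proof}

\begin{rem}\label{rem:credit}
The law of $X$ is Fisher's noncentral hypergeometric distribution, whose moment
recurrences are classical \cite{Har}, and \eqref{eq:stein} is an identity of
Stein's type \cite{Stein}. By the Edelman--Kostlan formula \cite{EK},
$\pi^{-1}\sqrt{\Var X}$ is the density of the positive zeros of $f_n$ in the
variable $\log x$. This density and its integral are studied in \cite{DH,CDP2},
and we do not claim the limit $v_n\to1$ as a new fact. None of these works is
needed for the proof.
\end{rem}

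Next we state Slepian's inequality \cite{Sle}; see also \cite[Section 2.2]{AT}.

\begin{lem}[Slepian]\label{lem:slepian}
Let $U$ and $V$ be centered Gaussian processes of unit variance on a countable
set $S$, with $\E[U_sU_t]\le\E[V_sV_t]$ for all $s,t\in S$. Then
$\pp(\inf_SU>0)\le\pp(\inf_SV>0)$.
\end{lem}

This follows from the usual form
$\pp(\min_SU\ge\lambda)\le\pp(\min_SV\ge\lambda)$ for finite $S$, by exhausting
$S$ and then letting $\lambda\downarrow0$. We apply it to continuous processes
on intervals, whose infima are infima over rational points.

Suppose that such a process $V$ has nonnegative correlations on an interval $I$,
and cut $I$ into intervals $I_1,\dots,I_m$. Taking for $U$ independent copies of
$V$ on the different pieces, we get
\begin{equation}\label{eq:split}
\pp\Big(\inf_IV>0\Big)\ge\prod_{k=1}^m\pp\Big(\inf_{I_k}V>0\Big).
\end{equation}
In particular $Q(T+T')\ge Q(T)Q(T')$, and $Q(T)>0$ for small $T$ by continuity
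of $Z$. So $-\log Q$ is finite, nondecreasing and subadditive. By Fekete's
lemma, the limit $b$ in \eqref{eq:b} exists in $[0,\infty)$.

Now substitute $x=\tan^2(\theta/2)$ with $\theta\in(0,\pi)$. For an interval
$I\subset(0,\pi)$, write
\[
F_n(\theta)=\frac{f_n(x)}{\sqrt{M_n(x)}},\qquad
P_n(I)=\pp\Big(\inf_IF_n>0\Big).
\]
The process $F_n$ is centered, Gaussian and continuous, with unit variance and
positive correlations. Thus \eqref{eq:split} applies to it.

\begin{lem}\label{lem:comp}
Let $I\subset(0,\pi)$ be an interval of length $\ell\in(0,\pi)$, and suppose
that $0\le\alpha\le v_n(\tan^2(\theta/2))\le\beta$ for all $\theta\in I$. Then
\[
Q\left(\frac{\ell\sqrt{\beta n}}{\cos(\ell/2)}\right)
\le P_n(I)\le Q\big(\ell\sqrt{\alpha n}\big).
\]
\end{lem}

\begin{proof}
Let $\Lambda(u)=\log M_n(e^u)$ and $L(u)=2n\log(1+e^u)$. With $x=e^u$,
differentiation gives
\[
\Lambda''(u)=4\Var X=2npq\,v_n(x)=v_n(x)L''(u).
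\]
Fix $\theta,\psi\in I$, put $x=\tan^2(\theta/2)$ and $y=\tan^2(\psi/2)$, and for
a function $h$ write
\[
\Delta h=\tfrac12h(\log x)+\tfrac12h(\log y)-h(\log\sqrt{xy}).
\]
Both $\Lambda-\alpha L$ and $\beta L-\Lambda$ are convex between $\log x$ and
$\log y$, so $\alpha\,\Delta L\le\Delta\Lambda\le\beta\,\Delta L$. Here
\begin{align*}
\Delta\Lambda&=-\log\frac{M_n(\sqrt{xy})}{\sqrt{M_n(x)M_n(y)}}
=-\log\E[F_n(\theta)F_n(\psi)],\\
\Delta L&=-2n\log\frac{1+\sqrt{xy}}{\sqrt{(1+x)(1+y)}}
=-2n\log\cos\frac{\theta-\psi}2 .
\end{align*}
Since $(-\log\cos s)''=1/\cos^2s$, Taylor's formula gives
$s^2/2\le-\log\cos s\le s^2/(2\cos^2(\ell/2))$ for $|s|\le\ell/2$. Therefore
\[
\exp\left(-\frac{\beta n(\theta-\psi)^2}{4\cos^2(\ell/2)}\right)
\le\E[F_n(\theta)F_n(\psi)]
\le\exp\left(-\frac{\alpha n(\theta-\psi)^2}{4}\right).
\]
The outer terms are the correlations of the processes
$Z(\theta\sqrt{\beta n}/\cos(\ell/2))$ and $Z(\theta\sqrt{\alpha n})$. Lemma
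\ref{lem:slepian} and the stationarity of $Z$ finish the proof.
\end{proof}

\section{Proof of Theorem \ref{mth}}\label{sec:proof}

Fix $\delta\in(0,\pi/2)$, and cut $(0,\pi)$ into $(0,\delta)$,
$J=[\delta,\pi-\delta]$ and $(\pi-\delta,\pi)$. By \eqref{eq:b}, we have
$n^{-1/2}\log Q(c\sqrt n)\to-bc$ for each $c>0$.

\subsection{Negligible intervals}

\begin{prop}\label{prop:ends}
If $I=(0,\delta)$ or $I=(\pi-\delta,\pi)$, then
$\liminf_{n\to\infty}n^{-1/2}\log P_n(I)\ge-4b\delta$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:var} we may take $\alpha=0$ and $\beta=4$ in Lemma
\ref{lem:comp}. Since $\cos(\delta/2)\ge1/2$, this gives
$P_n(I)\ge Q(4\delta\sqrt n)$.
\end{proof}

\subsection{The main interval}

\begin{prop}\label{prop:main}
We have $\lim_{n\to\infty}n^{-1/2}\log P_n(J)=-b(\pi-2\delta)$.
\end{prop}

\begin{proof}
Put $\ell=\pi-2\delta$, and fix $\varepsilon\in(0,1)$ and an integer $m\ge1$.
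For large $n$, Lemma \ref{lem:var} gives
$|v_n(\tan^2(\theta/2))-1|\le\varepsilon$ on $J$. Apply the upper bound of Lemma
\ref{lem:comp} to $J$, and its lower bound to each of $m$ equal pieces of $J$.
With \eqref{eq:split}, this yields
\[
Q\left(\frac{\ell\sqrt{(1+\varepsilon)n}}{m\cos(\ell/(2m))}\right)^{m}
\le P_n(J)\le Q\big(\ell\sqrt{(1-\varepsilon)n}\big).
\]
So all limit points of $n^{-1/2}\log P_n(J)$ lie between
$-b\ell\sqrt{1+\varepsilon}/\cos(\ell/(2m))$ and $-b\ell\sqrt{1-\varepsilon}$.
Let $\varepsilon\to0$ and $m\to\infty$.
\end{proof}

\subsection{Conclusion}

Let $r_n=\pp(f_n(x)>0\ \forall x>0)$. By \eqref{eq:split} and the compactness of
$J$,
\[
P_n\big((0,\delta)\big)\,P_n(J)\,P_n\big((\pi-\delta,\pi)\big)
\le P_n\big((0,\pi)\big)\le r_n\le P_n(J).
\]
Propositions \ref{prop:ends} and \ref{prop:main} now give
\[
-b(\pi+6\delta)\le\liminf_{n\to\infty}\frac{\log r_n}{\sqrt n}
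\le\limsup_{n\to\infty}\frac{\log r_n}{\sqrt n}\le-b(\pi-2\delta).
\]
Letting $\delta\to0$ proves Theorem \ref{mth}.\qed

\section{Summary and future work}\label{sec:final}

The coefficients $\binom ni$ enter the proof only through Lemma \ref{lem:var}.
Its uniform bound handles the ends of the half-line, and its limit handles the
main interval, both by the same comparison. The argument does not evaluate $b$
or give the size of the $o(\sqrt n)$ error in $\log r_n$. It also depends on the
coefficients being Gaussian. It would be interesting to extend Theorem \ref{mth}
to other coefficient laws, as was done for Kac polynomials in \cite{DPSZ}.

\section{Appendix: $f_n$ and the replicator equation}

The following derivation is standard (see \cite{CDP}) and is not used above.
Consider an infinite population in which a fraction $p\in(0,1)$ plays strategy
$A$ and the rest play $B$. Each individual faces $n$ independently sampled
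opponents. Let $a_i$ be the payoff of $A$ minus that of $B$ when $i$ of the
opponents play $A$. With $x=p/(1-p)$, the replicator equation reads
\[
\dot p=p(1-p)\sum_{i=0}^na_i\binom ni p^i(1-p)^{n-i}=p(1-p)^{n+1}f_n(x).
\]
There is no equilibrium in $(0,1)$ exactly when $f_n$ is everywhere positive or
everywhere negative on $(0,\infty)$. For independent standard normal $a_i$, this
has probability $2r_n=\exp(-(\pi b+o(1))\sqrt n)$.

\begin{thebibliography}{99}

\bibitem{AT} R.~J. Adler and J.~E. Taylor.
\emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{CDP} V.~H. Can, M.~H. Duong and V.~H. Pham.
Persistence probability of a random polynomial arising from evolutionary game
theory. \emph{J. Appl. Probab.} 56 (2019), 870--890. arXiv:1804.05908.

\bibitem{CDP2} V.~H. Can, M.~H. Duong and V.~H. Pham.
On the expected number of real roots of random polynomials arising from
evolutionary game theory. \emph{Commun. Math. Sci.} 20 (2022), 1613--1636.

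\bibitem{CP} V.~H. Can and V.~H. Pham.
Persistence probability of random Weyl polynomial. arXiv:1710.01090.

\bibitem{DM} A. Dembo and S. Mukherjee.
No zero-crossings for random polynomials and the heat equation.
\emph{Ann. Probab.} 43 (2015), 85--118.

\bibitem{DPSZ} A. Dembo, B. Poonen, Q.-M. Shao and O. Zeitouni.
Random polynomials having few or no real zeros.
\emph{J. Amer. Math. Soc.} 15 (2002), 857--892.

\bibitem{DH} M.~H. Duong and T.~A. Han.
Analysis of the expected density of internal equilibria in random evolutionary
multi-player multi-strategy games. \emph{J. Math. Biol.} 73 (2016), 1727--1760.

\bibitem{EK} A. Edelman and E. Kostlan.
How many zeros of a random polynomial are real?
\emph{Bull. Amer. Math. Soc.} 32 (1995), 1--37.

\bibitem{Har} W.~L. Harkness.
Properties of the extended hypergeometric distribution.
\emph{Ann. Math. Statist.} 36 (1965), 938--945.

\bibitem{SM} G. Schehr and S.~N. Majumdar.
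Real roots of random polynomials and zero crossing properties of diffusion
equation. \emph{J. Stat. Phys.} 132 (2008), 235--273.

\bibitem{Sle} D. Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.} 41 (1962), 463--501.

\bibitem{Stein} C. Stein.
\emph{Approximate Computation of Expectations}.
Institute of Mathematical Statistics, 1986.

\end{thebibliography}
\end{document}
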